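# ACTION-FREE STATE SEPARATION WITH SUBLINEAR COLLECTOR MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When actions are not recorded, two situations that call for different behaviour can produce identically distributed data, and whether they do depends on the policy that collected it. We ask how much memory this collector needs to prevent such losses. A collector *reveals* an environment if, from each of its memory states, any two latent states that some action sequence distinguishes generate different laws of observations and rewards. For environments with $n$ latent states, we show that memory updated deterministically from observations and rewards needs $\Omega(n/\log n)$ states in the worst case, and that $n-1$ suffice. Hidden random memory does polynomially better, since almost every collector with more than $5n^{2/3}$ memory states that ignores its observations reveals the environment. Every collector needs $\Omega(\log n)$ states in the worst case. The upper bound rests on an algebraic theorem: over an infinite field, a branching program computing a nonzero polynomial identity of $d\times d$ matrices has at least $(d/5)^{3/2}$ vertices. Bogdanov and Wee conjectured an exponential bound, and the best general bound we know of was linear. The results concern exact equality of laws and give no sample complexity.

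## 1 INTRODUCTION

A log without actions shows what an environment did while somebody else was choosing. The causal state of such a log groups histories by the law of their future (Shalizi & Crutchfield, 2001), and that law averages over the choices that were never written down.

Anonymous (2026), which we call the ACSI paper, learns this state from *words*, pairs of an observation and a reward. Its Proposition 1 shows that, under a condition on the data policy, the action-free state is a coarsening of the interventional one. Its Proposition 2 shows that under the uniform policy an invisible symmetry can make the coarsening strict, merging states that a controller needs to keep apart. Its Proposition 5 bounds how far a collector with finite memory can refine the state.

These results leave open whether memory can undo the harmful merges, and at what cost. A counter with about $n$ states always can, because it gives a separate action distribution to each step of a shortest distinguishing experiment. The question is whether a collector can be much smaller than the environment it probes. We answer it by identifying undetectable differences with polynomial identities of matrices.

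- **A nearly tight bound for memory driven by words.** For the collectors of the ACSI paper's Proposition 5, required to work from every memory state, the counter is optimal up to a logarithmic factor. This holds already for deterministic environments with two actions and two words (Theorem 1).
- **A sublinear bound for hidden memory.** With random memory updates, any number of states above $5n^{2/3}$ suffices, and the parameters can be drawn without knowing the environment (Theorem 2). Logarithmic memory remains necessary (Proposition 1).
- **A superlinear bound for matrix identities.** Identities of $d\times d$ matrices over an infinite field need branching programs of size $\Omega(d^{3/2})$ (Theorem 3 and Corollary 1). This improves the linear bound behind the conjecture of Bogdanov & Wee (2005), though it does not settle the conjecture.

## 2 FORMULATION AND THEORY OF REVEALING COLLECTORS

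An environment has $n\ge2$ latent states, a finite action set $\mathcal A$ and a finite set of words $\mathcal W$. The entry $T_{a,w}(s,s')$ is the probability that action $a$ in state $s$ emits $w$ and leads to $s'$. The environment is *deterministic* if all entries are 0 or 1. With $e_s$ a coordinate row vector and $\mathbf 1$ the all-ones column,

$$P(w_{1:L}\mid s,\mathrm{do}(a_{1:L}))=e_sT_{a_1,w_1}\cdots T_{a_L,w_L}\mathbf 1 .$$

Two states are *distinguishable* if these probabilities differ for some actions and words.

A *collector* has finitely many memory states. In memory $m$ it draws an action from $\pi(\cdot\mid m)$, sees the word $w$, and draws its next memory from $\kappa(\cdot\mid m,a,w)$. Only the words are recorded. The collector is *word-driven* if the next memory is a deterministic function $u(m,w)$, and *blind* if $\kappa$ does not depend on $w$.

A blind collector with $d$ states is a tuple of nonnegative $d\times d$ matrices $X_a(m,m')=\pi(a\mid m)\kappa(m'\mid m,a)$ whose sum is row-stochastic. These tuples form a polytope, and "almost every" refers to its Lebesgue measure.

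**Definition 1 (Revealing).** A collector *reveals* an environment if, for every memory state $m$ and all distinguishable $s,s'$, the word processes started from $(s,m)$ and $(s',m)$ have different laws.

Suppose two histories determine the latent states $s,s'$ and leave the collector in the same known memory state. They share a causal state exactly when these two laws agree, so a revealing collector keeps them apart whenever actions could. We quantify over $m$ because the two situations may arise at any point of the collector's routine.

**Memory driven by words.** Without random updates, a silent environment turns the collector into a clock, and the clock must be long.

**Theorem 1 (Word-driven memory).** *(i) Every environment with $n$ latent states is revealed by a word-driven collector with $n-1$ states.*

*(ii) For every $M\ge1$ there is a deterministic environment with two actions, two words and $8M(\lfloor\log_2M\rfloor+1)+1$ latent states that no word-driven collector with at most $M$ states reveals.*

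**Memory that is hidden.** Random updates beat this bound by a polynomial factor, even when the collector never looks at the words.

**Theorem 2 (Hidden memory).** *Let $d>5n^{2/3}$. For every environment with $n$ latent states, almost every blind collector with $d$ states reveals it.*

For a fixed action set, one random draw therefore reveals, with probability one, all environments with at most $n$ states and rational transition probabilities. Some growth with $n$ is unavoidable.

**Proposition 1 (Every collector needs logarithmic memory).** *For every $d\ge1$ there is a deterministic environment with two actions, two words and at most $(d+1)2^{d+2}$ latent states, containing two distinguishable states whose word laws agree under every collector with at most $d$ states, from every memory state.*

The worst-case number of memory states is thus bounded as follows.

| Collector | Necessary | Sufficient |
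|---|---|---|
| Word-driven | $\Omega(n/\log n)$ | $n-1$ |
| Unrestricted | $\log_2n-\log_2\log_2n-O(1)$ | $\lfloor5n^{2/3}\rfloor+1$ |

**From collectors to matrix identities.** Let $f$ be a nonzero homogeneous polynomial of degree $L$ in noncommuting variables $x_a$, and write $f(u)$ for the coefficient of the monomial $u$. Its *widths* and its *size* are

$$k_t=\operatorname{rank}\big(f(uv)\big)_{|u|=t,\ |v|=L-t},\qquad \operatorname{size}(f)=\sum_{t=0}^Lk_t .$$

The size is the least number of vertices of a layered branching program for $f$ (Nisan, 1991). We say that $f$ *vanishes in dimension $d$* if $f(X)=0$ for every tuple $X$ of $d\times d$ matrices.

**Lemma 1 (Shortest witness).** *If $s,s'$ are distinguishable, there are $1\le L\le n-1$ and words $w_{1:L}$ such that*

$$f=\sum_{a_{1:L}}\big[(e_s-e_{s'})T_{a_1,w_1}\cdots T_{a_L,w_L}\mathbf 1\big]\,x_{a_1}\cdots x_{a_L}$$

*is nonzero and has size at most $n$. Under a blind collector $X$ started in $m$, the probabilities of $w_{1:L}$ from $s$ and from $s'$ differ by $e_mf(X)\mathbf 1$.*

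It remains to bound the dimension in which a polynomial of small size can vanish. The degree gives only a linear bound, since $L$ may be of order $n$.

**Theorem 3 (Size of a matrix identity).** *Over an infinite field, let $f$ be a nonzero homogeneous polynomial of degree $L$, size at most $n$ and widths at most $k$. If $f$ vanishes in dimension $d$, then*

$$d\le5n^{2/3}\qquad\text{and}\qquad d\le4k\sqrt{L+1}.$$

Homogeneity can be dropped. An *algebraic branching program* is a directed acyclic graph with a source and a sink whose edges carry affine forms in the $x_a$. It computes the sum, over all paths from source to sink, of the ordered products of the labels.

**Corollary 1.** *Over an infinite field, an algebraic branching program computing a nonzero polynomial that vanishes in dimension $d$ has at least $(d/5)^{3/2}$ vertices.*

All proofs are in Appendix B.

## 3 PEELING AND CANCELLATION

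The proof of Theorem 3 strips letters from the front of $f$ until a nonzero constant remains. Stripping a letter costs at most one dimension, and we show that few of the letters cost anything.

For a monomial $u$, put $u^{-1}f=\sum_vf(uv)\,v$. Let $\mathcal H_t$ be the span of the $u^{-1}f$ with $|u|=t$, which has dimension $k_t$. Let $\nu(t)$ be the largest $d\ge0$ such that all of $\mathcal H_t$ vanishes in dimension $d$, where $d=0$ is vacuous. We want to bound $\nu(0)$.

**Peeling one letter.** A single extra state can read the first letter and then hand over to the other states.

**Lemma 2 (Peeling, classical).** *We have $\nu(L)=0$, and $\nu(t+1)\le\nu(t)\le\nu(t+1)+1$ for $t<L$.*

Call $t$ a *drop* if $\nu(t+1)=\nu(t)-1$, so that $\nu(0)$ is the number of drops.

**Kernels that do not depend on the dimension.** Let $h_t$ be a column listing a basis of $\mathcal H_t$. Every $g\in\mathcal H_t$ with $t<L$ equals $\sum_ax_a\,(x_a^{-1}g)$. Hence $h_t=B_{t+1}h_{t+1}$ for a $k_t\times k_{t+1}$ matrix $B_{t+1}$ of linear forms, and for $t\le e$,

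$$h_t=P_{t,e}\,h_e,\qquad P_{t,e}=B_{t+1}\cdots B_e,\qquad P_{e,e}=I. \tag{1}$$

We evaluate these matrices at *generic* $d\times d$ matrices, whose entries are independent indeterminates, and take right kernels over the field of rational functions in those entries. We use one external result.

**Fact 1 (Amitsur, 1955; see Rowen, 1980, Chapter 3).** *Over an infinite field, the algebra generated by generic $d\times d$ matrices is contained in a division subring of the $d\times d$ matrices over the rational function field.*

Gaussian elimination over this division ring shows that every matrix of noncommutative polynomials has generic rank divisible by $d$. So

$$c_{t,e}(d)=\tfrac1d\dim\ker P_{t,e}(X)$$

is an integer between 0 and $k_e$. The next lemma adapts an argument of Derksen & Makam (2017) and Ivanyos et al. (2018).

**Lemma 3 (Stable corank).** *The integer $c_{t,e}(d)$ is the same for all $d>k_t+\dots+k_e$.*

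**Cancelling a window.** If stripping a letter leaves the kernel in (1) unchanged, the letter can be cancelled without losing a dimension. The kernels are nested, so they can change only a few times, however long the window is.

**Lemma 4 (Cancellation).** *Let $i\le e$ and $k_i+\dots+k_e\le b$. Then at most $k_e-1$ drops $t\in[i,e)$ satisfy $\nu(t)>b$.*

We cut $f$ into about $n^{1/3}$ windows of total width about $n^{2/3}$. Within each window, Lemma 4 pays at most $n^{1/3}$ dimensions to reach the last layer of width at most $n^{1/3}$. The remaining layers are wide, so there are at most $n^{2/3}$ of them in all, and Lemma 2 pays for each separately.

## 4 EXAMPLES

The lower bounds come from two explicit environments. Both have actions $\{0,1\}$, a *blank* word and a *reward* word. Both have an absorbing state that emits blanks, and every transition emits a blank unless stated otherwise.

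**Can a short clock suffice?** The *parity environment* has states $(j,\beta,\tau,z)$ with $0\le j\le\lfloor\log_2M\rfloor$, $\beta,z\in\{0,1\}$ and $1\le\tau\le2M$. On action $a$ it proceeds in two steps.

1. If $\lfloor(\tau-1)/2^j\rfloor\equiv\beta\pmod2$, it *reads* the action, replacing $z$ by $z\oplus a$.
2. If $\tau>1$, it decreases $\tau$ by one. Otherwise it is absorbed, emitting the reward if $z=1$.

For every period up to $M$, two of these states read disjoint sets of steps that a clock of that period treats alike. This gives Theorem 1(ii).

**Can any collector be very small?** The *permutation environment* has states $(S,j,z)$ with $S\subsetneq\{0,\dots,d\}$, $0\le j\le d$ and $z=\pm1$.

- Action 0 increases $j$ by one if $j<d$, and leads to absorption otherwise.
- Action 1 leads to absorption if $j\in S$. Otherwise it multiplies $z$ by $(-1)^{|\{i\in S:\,i>j\}|}$, adds $j$ to $S$ and resets $j$ to 0. If this makes $S$ full, the environment is absorbed, emitting the reward if $z=+1$.

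From $s_\pm=(\varnothing,0,\pm1)$, the rewarded action sequences are

$$0^{\sigma(0)}1\,0^{\sigma(1)}1\cdots0^{\sigma(d)}1, \tag{2}$$

where $\sigma$ is a permutation of $\{0,\dots,d\}$ of sign $\pm1$ respectively. Every collector with $d$ states plays the two families with equal total probability, which gives Proposition 1.

**Does the merge matter for control?** No sequence is rewarded from both $s_+$ and $s_-$. If each is the start with probability $1/2$, an agent that knows which one it faces always earns the reward, and an agent that merges them earns it with probability at most $1/2$.

For $d\ge3$, no symmetry in the sense of the ACSI paper's Proposition 2 maps $s_+$ to $s_-$. A symmetry fixing the actions would preserve the rewarded sequences. A symmetry swapping them is impossible, because every sequence in (2) has more zeros than ones. The ACSI paper already notes that symmetry is not necessary for a merge. This example shows that such a merge can survive every collector of logarithmic size.

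## 5 CONCLUSION AND LIMITATIONS

A collector can expose, without recording its actions, every difference between latent states that actions could expose. Word-driven memory must be almost as large as the environment to do so in the worst case, while hidden random memory can be polynomially smaller.

**Limitations.** The gap between $\log n$ and $n^{2/3}$ remains open. The conjecture of Bogdanov & Wee (2005), inserted into the proof of Theorem 2, would close it at $\Theta(\log n)$. The lower bound in Theorem 1 uses the requirement that the collector work from every memory state. Revealed laws may differ by very little, so nothing here bounds sample complexity. Finally, a collector with memory can add its own distinctions to the causal state, and we make no claim that the resulting state is small.

## A RELATED WORK

**Causal states and distinguishing policies.** Causal states with inputs are developed by Barnett & Crutchfield (2015), and the ACSI paper compares interventional and action-free states for a given policy. Kiefer & Tang (2020) study the complexity of finding memoryless strategies that make labelled decision processes inequivalent, with strategies that see the state. Murjani & Patel (2026) study when a behaviour policy tells two non-Markovian decision processes apart. We bound the memory of a policy that sees no latent state and whose actions go unrecorded. Lemma 1 refines the dimension argument for equivalence of weighted automata (Schützenberger, 1961). Comparing positions by their residues, as the parity environment does, is familiar from the problem of separating words (Robson, 1989).

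**Matrix identities.** An identity of $d\times d$ matrices has degree at least $2d$ (Amitsur & Levitzki, 1950), which gives a linear lower bound on its size. Lemma 2 is a step of the same triangular argument. Bogdanov & Wee (2005) conjectured that the size is $2^{\Omega(d)}$. Arvind et al. (2017) proved an exponential bound on the number of monomials, which does not bound program size, because a small program can have exponentially many monomials. Forbes & Shpilka (2013) and OpenAI (2026) construct explicit evaluation points, with dimension linear in the degree and polynomial in the formula size respectively. We know of no earlier superlinear bound for general branching programs. The identity behind Proposition 1 is classical, and matrix identities have served as witnesses of hidden dimension for matrix product states (Navascués & Vértesi, 2018).

**Noncommutative rank.** Divisibility of generic rank by the dimension, and its stabilization once the dimension exceeds the size of a linear matrix, are central to Derksen & Makam (2017) and Ivanyos et al. (2018). Applied to a whole program, stabilization again gives a linear bound. Our contribution is to apply it inside windows, where it bounds the number of letters that need peeling (Lemma 4).

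## B PROOFS

We prove the reduction first, then the algebraic theorem, and then the upper and lower bounds for collectors.

### B.1 The shortest witness (Lemma 1)

We use a general statement.

**Claim.** *Let $\alpha$ be a row vector, $\omega$ a column vector, and $(A_\ell)$ finitely many $n\times n$ matrices. For a string $p$ of indices, let $A_p$ be the corresponding product. If $L$ is the least length of a string with $\alpha A_p\omega\ne0$, then $F=\sum_{|p|=L}(\alpha A_p\omega)\,p$ has size at most $n$.*

*Proof.* Put

$$U_t=\operatorname{span}\{\alpha A_p:|p|\le t\},\qquad U_{-1}=0,\qquad V_j=\operatorname{span}\{A_q\omega:|q|=j\}.$$

For $0\le t\le L$, the pairing of $U_t$ with $V_{L-t}$ has rank at least the width $k_t$ of $F$. By minimality of $L$, it is zero on $U_{t-1}$. Hence $\dim U_t-\dim U_{t-1}\ge k_t$. Summing over $t$ gives $\operatorname{size}(F)\le\dim U_L\le n$. □

*Proof of Lemma 1.* Apply the claim to $\alpha=e_s-e_{s'}$, $\omega=\mathbf 1$ and the matrices $T_{a,w}$. We have $L\ge1$ because $\alpha\mathbf 1=0$. Take the words $w_{1:L}$ of a monomial of $F$ with nonzero coefficient. The resulting $f$ is nonzero. The matrices defining its widths are submatrices of those of $F$, so its size is at most $n$. Each of its $L+1$ widths is positive, so $L\le n-1$.

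A blind collector started in $m$ plays $a_{1:L}$ with probability $e_mX_{a_1}\cdots X_{a_L}\mathbf 1$, independently of the environment. Averaging over $a_{1:L}$ gives the last assertion. □

### B.2 Peeling (Lemma 2)

*Proof.* Vanishing in dimension $d$ implies vanishing in every smaller dimension, by padding matrices with zeros. The space $\mathcal H_L$ contains a nonzero constant, so $\nu(L)=0$. The relation $h_t=B_{t+1}h_{t+1}$ gives $\nu(t)\ge\nu(t+1)$.

Now let $g\in\mathcal H_t$, with $t<L$, vanish in dimension $d+1$. Fix a letter $a$, a row vector $v$ of length $d$, and a tuple $X$ of $d\times d$ matrices. Define

$$\widetilde X_{a'}=\begin{pmatrix}0&\mathbb 1[a'=a]\,v\\0&X_{a'}\end{pmatrix}.$$

The upper right block of $\widetilde X_{a_1}\cdots\widetilde X_{a_j}$ is $\mathbb 1[a_1=a]\,vX_{a_2}\cdots X_{a_j}$. So the upper right block of $g(\widetilde X)=0$ is $v\,(x_a^{-1}g)(X)$. Since $v$ and $X$ are arbitrary, $x_a^{-1}g$ vanishes in dimension $d$. Such polynomials span $\mathcal H_{t+1}$, so $\nu(t)\le\nu(t+1)+1$. In particular every $\nu(t)$ is finite. □

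### B.3 Stable corank (Lemma 3)

*Proof.* The case $t=e$ is trivial, so let $t<e$ and write $c=c_{t,e}$. Consider the system in the unknown blocks $z_{t+1},\dots,z_e$,

$$B_{t+1}(X)z_{t+1}=0,\qquad B_{j+1}(X)z_{j+1}-z_j=0\quad(t<j<e).$$

Its solutions correspond linearly and bijectively, through $z_e$, to $\ker P_{t,e}(X)$. Its matrix has the form

$$\Lambda(X)=\Lambda_0\otimes I+\sum_a\Lambda_a\otimes X_a,$$

where the constant matrices $\Lambda_0,\Lambda_a$ have $r=k_t+\dots+k_{e-1}$ rows.

*Step 1 (deleting one dimension).* Let $\widetilde X$ be generic of dimension $d+1$. Its upper left $d\times d$ corners form a generic tuple $X$. The matrix $\Lambda(X)$ is the submatrix of $\Lambda(\widetilde X)$ obtained by deleting the rows and columns whose second tensor index is $d+1$.

Exactly $r$ rows are deleted. So a vector of $\ker\Lambda(X)$, padded with zeros, satisfies all equations of $\Lambda(\widetilde X)$ except possibly those $r$. Therefore

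$$d\,c(d)\le(d+1)\,c(d+1)+r\le d\,c(d+1)+k_e+r .$$

If $d>k_e+r$, then $c(d)<c(d+1)+1$, and integrality gives $c(d)\le c(d+1)$.

*Step 2 (doubling).* The tuple $X\oplus X$ is a specialization of a generic tuple of dimension $2d$, and specialization cannot increase rank. Hence $c(2d)\le c(d)$.

For $d>k_e+r$, the two steps give $c(d)\le c(d+1)\le\dots\le c(2d)\le c(d)$. Thus $c(d)=c(d+1)$. □

### B.4 Cancellation (Lemma 4)

*Proof.* For $i\le t\le e$, Lemma 3 shows that $c_{t,e}(d)$ has one value $c_t$ for all $d>b$. Since $P_{t,e}=B_{t+1}P_{t+1,e}$,

$$\ker P_{t+1,e}(X)\subseteq\ker P_{t,e}(X). \tag{3}$$

Hence $c_i\ge c_{i+1}\ge\dots\ge c_e=0$. In a dimension exceeding both $b$ and $\nu(i)$, the generic value $h_i(X)=P_{i,e}(X)h_e(X)$ is nonzero. So $P_{i,e}(X)\ne0$ and $c_i\le k_e-1$. It follows that at most $k_e-1$ indices $t\in[i,e)$ have $c_t>c_{t+1}$.

Now suppose that $c_t=c_{t+1}$ and $d=\nu(t)>b$. Take $X$ generic of dimension $d$. The two kernels in (3) have equal dimension, so they coincide. Since the field is infinite, vanishing in dimension $d$ is the same as vanishing at $X$, and so

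$$P_{t,e}(X)\,h_e(X)=h_t(X)=0 .$$

Every column of $h_e(X)$ thus lies in the common kernel. This gives

$$h_{t+1}(X)=P_{t+1,e}(X)\,h_e(X)=0 .$$

Hence $\nu(t+1)\ge d$, and $t$ is not a drop. □

### B.5 The size of an identity (Theorem 3 and Corollary 1)

*Proof of Theorem 3.* Fix real numbers $b\ge q\ge1$. Call a layer $t$ *narrow* if $k_t\le q$ and *wide* otherwise. Call a drop *high* if $\nu(t)>b$. Distinct drops have distinct positive values of $\nu$, so at most $b$ drops are not high.

*Step 1 (windows).* Partition $\{0,\dots,L\}$ from left to right. If the next layer has width above $b$, it forms a window alone. Otherwise take the longest interval starting there whose total width is at most $b$. Any two consecutive windows have total width above $b$, so there are at most $2n/b+1$ windows.

*Step 2 (high drops in a window).* A window containing a narrow layer has total width at most $b$, because $q\le b$. Let $e$ be its last narrow layer. By Lemma 4, the window has at most $k_e-1$ high drops before $e$, and so at most $k_e\le q$ up to and including $e$.

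Every high drop not counted in this way occurs at a wide layer. Therefore

$$\nu(0)\le b+q\Big(\frac{2n}b+1\Big)+|\{t:k_t>q\}|. \tag{4}$$

*Step 3 (parameters).* Take $q=n^{1/3}$ and $b=2n^{2/3}$. There are at most $n/q$ wide layers, so (4) gives

$$\nu(0)\le4n^{2/3}+n^{1/3}\le5n^{2/3}.$$

For the second bound, use (4) with $n=k(L+1)$, $q=k$ and $b=k\sqrt{2(L+1)}$. No layer is wide, and

$$\nu(0)\le2k\sqrt{2(L+1)}+k\le4k\sqrt{L+1}.$$

Finally $d\le\nu(0)$, because $\mathcal H_0$ is spanned by $f$. □

*Proof of Corollary 1.* Let the program have $n$ vertices and labelled adjacency matrix $A_0+\sum_aA_ax_a$. Acyclicity makes $A_0$ nilpotent, so $R=(I-A_0)^{-1}$ exists. The coefficient of $x_{a_1}\cdots x_{a_j}$ in the computed polynomial is

$$e_{\rm source}\,(RA_{a_1})\cdots(RA_{a_j})\,R\,e_{\rm sink}^\top .$$

By the claim in B.1, the nonzero homogeneous component of least degree has size at most $n$. Substituting $\lambda X$ for $X$ and letting $\lambda$ range over the infinite field shows that this component also vanishes in dimension $d$. Theorem 3 gives $d\le5n^{2/3}$. □

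### B.6 Revealing collectors (Theorem 2 and Theorem 1(i))

*Proof of Theorem 2.* Fix distinguishable $s,s'$ and take $f$ from Lemma 1. By Theorem 3, $f$ does not vanish in dimension $d$. By Fact 1, its generic value is invertible. So $\det f(Y)$ is a nonzero polynomial in the entries of $Y$, and we can choose a tuple $Y$ with positive entries for which $f(Y)$ is invertible.

Let $\lambda>0$ be the Perron eigenvalue of $\sum_aY_a$, and let $\Delta$ be the diagonal matrix of its positive right eigenvector. Put

$$X_a=\lambda^{-1}\Delta^{-1}Y_a\Delta .$$

These matrices are positive and $\sum_aX_a\mathbf 1=\mathbf 1$, so they define a blind collector. By homogeneity, $f(X)=\lambda^{-L}\Delta^{-1}f(Y)\Delta$ is invertible. Hence $e_mf(X)\mathbf 1\ne0$ for some $m$.

Relabelling the memory states shows that, for each $m$, the polynomial $X\mapsto e_mf(X)\mathbf 1$ is not identically zero on the polytope of blind collectors. Its zero set there has measure zero. Outside the finite union of these sets over $s,s',m$, Lemma 1 shows that the collector reveals the environment. □

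*Proof of Theorem 1(i).* Let the memory be a counter modulo $n-1$, which is both blind and word-driven. For $f$ from Lemma 1,

$$e_mf(X)\mathbf 1=\sum_{a_{1:L}}f(x_{a_1}\cdots x_{a_L})\prod_{t=1}^L\pi(a_t\mid m+t-1).$$

Since $L\le n-1$, the memory states in the product are distinct. Choosing their actions deterministically isolates any one coefficient of $f$, so this polynomial in $\pi$ is not identically zero. Almost every $\pi$ therefore works for all $s,s',m$ at once. □

### B.7 The parity environment (Theorem 1(ii))

*Proof.* With the absorbing state, the environment has $8M(\lfloor\log_2M\rfloor+1)+1$ states. Consider a word-driven collector with at most $M$ states. The map $m\mapsto u(m,\text{blank})$ has a cycle of some length $p\le M$. Start the collector on this cycle, and write $p=2^j\ell$ with $\ell$ odd.

Compare the states $s_\beta=(j,\beta,2p,0)$ for $\beta=0,1$. Both emit blanks for $2p-1$ steps. The first $2p$ actions are therefore independent, and $a_t$ and $a_{t+p}$ have the same law for $1\le t\le p$.

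For every $i$,

$$\Big\lfloor\frac{i+p}{2^j}\Big\rfloor=\Big\lfloor\frac i{2^j}\Big\rfloor+\ell ,$$

and $\ell$ is odd. So each $s_\beta$ reads exactly one of the steps $t$ and $t+p$, for every $t\le p$. In both cases the final bit is the parity of $p$ independent bits with the laws of $a_1,\dots,a_p$. That bit determines the word at step $2p$, and all other words are blank. The two word laws agree.

The states are nevertheless distinguishable. Each of the $2p$ steps is read by exactly one of them, so a sequence with a single 1 among those steps is rewarded from exactly one. □

### B.8 The permutation environment (Proposition 1)

*Proof.* The number of states is $2(d+1)(2^{d+1}-1)+1\le(d+1)2^{d+2}$. The variable $z$ changes sign once for each inversion among the lengths of the runs of zeros. Hence the rewarded sequences from $s_\pm$ are those in (2) with $\operatorname{sgn}\sigma=\pm1$, and the two states are distinguishable.

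All these sequences have length $L=(d+1)(d+2)/2$. From either state, every word except possibly the $L$th is blank, so the word law is determined by the probability of the reward.

For any collector with at most $d$ states, put $X_a(m,m')=\pi(a\mid m)\kappa(m'\mid m,a,\text{blank})$. From either state, the collector plays $a_{1:L}$ with probability $e_mX_{a_1}\cdots X_{a_L}\mathbf 1$. The last word does not affect this probability, since the last memory update is summed out. The two reward probabilities therefore differ by

$$e_m\,\Phi(I,X_0,X_0^2,\dots,X_0^d)\,\mathbf 1,$$

where

$$\Phi(Y_0,\dots,Y_d)=\sum_\sigma\operatorname{sgn}(\sigma)\,Y_{\sigma(0)}X_1Y_{\sigma(1)}X_1\cdots Y_{\sigma(d)}X_1 .$$

The map $\Phi$ is multilinear and alternating. By the Cayley–Hamilton theorem, the matrices $I,X_0,\dots,X_0^d$ are linearly dependent. The difference is therefore zero for every $m$. □
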